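# A universal hot start test for the Newton modified barrier method for QP problems

Claude

*Autonomous unpublished manuscript*

The Modified Barrier Function (MBF) method alternates Newton steps with Lagrange multiplier updates, at a fixed barrier parameter $\mu$. For nondegenerate Quadratic Programming (QP) problems and small $\mu$, it is known to reach a "hot start", after which Newton's method converges quadratically following each update. We ask whether a test involving no problem constants can tell when a single Newton step is enough. It suffices to check that the first Newton step after an update changes no shifted slack by more than a quarter. If so, the step is taken and the multipliers are updated at once. If not, Newton's method continues until a computable tolerance is met. For every convex QP problem with a nonempty bounded feasible set, every $\mu>0$ and every admissible start, the primal and dual sequences converge, the dual gap after $s$ updates is $O(1/s)$, and the test fails only finitely often. Hence $s$ updates cost $s+O(1)$ Newton steps, without any nondegeneracy assumption. The constant depends on the problem, on $\mu$ and on the start. The test cannot be weakened to the requirement that the step stay in the domain: the method can then cycle on a strictly convex problem in the plane.

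**Keywords:** Modified Barrier Function, Lagrange multipliers, Newton's method, "hot start", degeneracy.

## 1. Introduction

The MBF method of Polyak [11] minimizes a weighted logarithmic barrier function with shifted constraints, and then divides each weight by its normalized shifted slack. Melman and Polyak [9] studied its realization by Newton's method for QP. They assumed the standard second-order optimality conditions and a barrier parameter that is small relative to a condition number. They proved that the iterates eventually stay in the area of quadratic convergence after each update, so that an update costs $O(\ln\ln\varepsilon^{-1})$ Newton steps. They also asserted, citing numerical experience, that one step is enough in the end.

Their criterion for taking full steps depends on the smallest eigenvalue of the Hessian and on the sizes of the multipliers. Such a dependence looks natural, because the passive multipliers tend to zero and the self-concordance constant of the MBF is therefore unbounded. We ask whether it is needed. *Can one decide from the Newton step alone, with an absolute constant, that the multipliers may be updated after this single step? And does every problem eventually pass such a test?*

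We answer both questions affirmatively for convex QP with a nonempty bounded feasible set. The test compares the step with the shifted slacks, and the constant is $1/4$. We assume no uniqueness of the primal or dual solution, no strict complementarity, no Slater condition and no bound on $\mu$. The price of this generality is that we have no counterpart of the estimate in [9] for the work needed to reach the hot start. We bound the number of failed tests explicitly only for strictly convex problems.

With exact minimization, the multipliers and the averaged primal iterates are known to converge for any fixed $\mu$ [12]. For linear programming, Powell [14] obtained R-linear convergence and related the primal limit to a max-min problem for the slacks. Global theories of inexact multiplier methods use summable errors [2, 17], or constant relative errors together with a correction step or an auxiliary sequence [3, 15]. One inner step per update has been obtained asymptotically, under nondegeneracy assumptions, for a Lagrangian barrier method [1] and for a primal-dual variant of the MBF method [13]. We know of no earlier result that gives either global convergence under an absolute test or the one-step property for all degenerate problems.

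Absolute bounds on the relative change of the slacks are familiar from other methods. Examples are the fraction $2/3$ in affine scaling [6, 19] and the rule for reducing the barrier parameter in [10]. We borrow the entropy estimate from [7, 12], the successive max-min problems from [8], and the idea of separating constraints by the size of their weights from [20]. The main new ingredient is an energy inequality for the Newton errors which also holds, approximately, for subsystems of constraints with arbitrarily small multipliers.

Sections 2 and 3 state the problem, the method and the main theorem. Sections 4–6 prove the theorem and estimate the number of Newton steps. Section 7 gives the cycle. Two technical proofs are deferred to appendix A.

## 2. Statement of the problem and the MBF for QP

Let $Q$ be symmetric positive semidefinite, and let $r_i(x)=a_i^Tx-b_i$ for $i=1,\dots,m$. We consider the problem

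$$f^*=\min\{f(x)=\tfrac12x^TQx-a^Tx\mid x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n\mid r_i(x)\ge0\ \text{for all } i\}.\tag{1}$$

Throughout, $\Omega$ is nonempty and bounded, so the $a_i$ span $\mathbb R^n$. The Lagrangian is $L(x,u)=f(x)-\sum u_ir_i(x)$. Let $X^*$ and $U^*$ be the sets of primal solutions and optimal multipliers, and let $I$ be the set of indices $i$ with $u_i^*>0$ for some $u^*\in U^*$. For any $x^*\in X^*$,

$$X^*=\{x\in\Omega\mid Qx=Qx^*,\ r_i(x)=0\text{ for }i\in I\}.\tag{2}$$

Fix $\mu>0$. The shifted slacks are $z_i(x)=1+r_i(x)/\mu$, with gradients $c_i=a_i/\mu$. The set $\Omega_\mu=\{x\mid z(x)\ge0\}$ is bounded, and we let $\bar z\ge1$ be an upper bound for the $z_i$ on it. For $u>0$ and $z(x)>0$, the MBF is

$$\phi(x,u)=f(x)/\mu-\sum_i u_i\ln z_i(x).$$

Operations on vectors are componentwise, and $e=(1,\dots,1)$. We write $\langle v,w\rangle_u=\sum u_iv_iw_i$, with norm $\|\cdot\|_u$, and $\|d\|_Q^2=d^TQd$. The letter $C$ denotes constants that do not depend on the iteration.

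Let $p$ be the Newton direction of $\phi(\cdot,u)$ at $x$. The relative step $\delta$ and the Newton decrement $\lambda$ are given by

$$\delta_i=\frac{a_i^Tp}{r_i(x)+\mu},\qquad \lambda^2=-\nabla_x\phi^Tp=\|p\|_Q^2/\mu+\|\delta\|_u^2 .$$

Thus $z(x+p)=z(x)(e+\delta)$. The Newton equation is equivalent to the first equality in

$$\nabla f(x+p)=\sum_i u_i\frac{1-\delta_i}{z_i(x)}\,a_i=\sum_i u_i\frac{1-\delta_i^2}{z_i(x+p)}\,a_i,\tag{3}$$

and the second equality holds whenever $z(x+p)>0$. In other words, a full step minimizes the MBF exactly for the perturbed weights $u_i(1-\delta_i^2)$, provided these are positive.

## 3. The Newton MBF method with the hot start test

A start is admissible if $z(x^0)>0$ and $u^0>0$. Iteration $s=0,1,\dots$ is as follows.

1. Compute $p^s$, $\delta^s$ and $\lambda_s$ at $(x^s,u^s)$. If
$$\|\delta^s\|_\infty\le\tfrac14,\tag{4}$$
call the iteration *hot* and set $x^{s+1}=x^s+p^s$.

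2. Otherwise call the iteration *cold*. Starting from $x=x^s$, take Newton steps for $\phi(\cdot,u^s)$ with step length $t=\min\{1,1/(2\|\delta\|_\infty)\}$ until
$$\|\delta\|_\infty\le\min\Big\{\tfrac14,\ \lambda_s\big/\sqrt{1+e^Tu^s}\Big\}.\tag{5}$$
Then set $x^{s+1}=x+p$.

3. Set $u^{s+1}=u^s/z(x^{s+1})$.

Step 2 is finite. Indeed, $h-\ln(1+h)\le\frac45h^2$ for $|h|\le\frac12$, so each step decreases $\phi$ by at least $t\lambda^2/5$. The iterates stay in a compact level set, on which $t$ is bounded away from zero. Hence $\lambda\to0$ and $\delta\to0$, while $\lambda_s>0$.

For $s\ge1$, let $z^s=z(x^s)$, and let $\epsilon^s=\delta^2$ for the full step that produced $x^s$. By (3),

$$u^s=u^{s-1}/z^s,\qquad 0\le\epsilon_i^s\le\tfrac1{16},\qquad y^s:=(e-\epsilon^s)u^s,\qquad \nabla f(x^s)=\sum_i y_i^sa_i.\tag{6}$$

So $x^s$ minimizes $L(\cdot,y^s)$, and the scaled dual gap $g_s=(f^*-L(x^s,y^s))/\mu$ is nonnegative.

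**THEOREM 3.1**

For every problem (1), every $\mu>0$ and every admissible start, the following hold.

(1) $u^s$ converges to some $u^\infty\in U^*$ with $u_i^\infty>0$ for all $i\in I$, and $g_s=O(1/s)$.

(2) $x^s$ converges to the point $x^\infty\in X^*$ whose vector of slacks, sorted in increasing order, is lexicographically largest.

(3) $\delta^s\to0$. Hence only finitely many iterations are cold, and the first $s$ multiplier updates take $s+O(1)$ Newton steps.

(4) There is a constant $\chi$ with the following property. For all large $s$, the undamped Newton method for $\phi(\cdot,u^s)$, started at $x^s$, converges to the minimizer, and consecutive directions satisfy $\|p^+\|\le\chi\|p\|^2$.

Part (4) says that the iterates eventually remain in the area of quadratic convergence, which is the defining property of the hot start in [9].

## 4. Convergence of the Lagrange multipliers

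For $s\ge1$ we define

$$\rho_s=\|z^s-e\|_{u^s},\qquad E_s=\sum_iu_i^{s-1}\epsilon_i^s,\qquad W_s=\tfrac{25}{32}\rho_s^2+\tfrac5{16}E_s,$$

$$q^s=e-(e-\epsilon^s)z^s,\qquad P_s=\|q^s\|_{u^s}^2,\qquad T_s=\sum_i(y_i^s-y_i^{s+1})(z_i^{s+1}-1).$$

Here $\rho_s$ measures the multiplier update and $E_s$ the Newton error. The following lemma is purely algebraic.

**LEMMA 4.1**

Let positive vectors $u^s,z^s$ and vectors $\epsilon^s,y^s$, of any dimension, satisfy the first three relations in (6). Then:

(1) $P_s\le\frac85W_s$, $\ \|\epsilon^s\|_{u^s}^2\le W_s$, and $\sum_iu_i^s\epsilon_i^s|z_i^s-1|\le\frac12W_s$.

(2) If $E_{s+1}\le P_s+\sigma$ with $\sigma\ge0$, then $W_{s+1}\le T_s+\frac{13}{16}W_s+\sigma$.

*Proof*

See appendix A. □

Fix $u^*\in U^*$ and put

$$K_s=\sum_i\Big(u_i^*\ln\frac{u_i^*}{u_i^s}-u_i^*+u_i^s\Big)\ge0,\qquad V_s=g_s+W_s,\qquad \Gamma=K_0+8V_1,$$

where $0\ln0=0$.

**THEOREM 4.1**

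For $s\ge1$ we have $\lambda_s^2\le\frac85W_s$,

$$V_{s+1}\le V_s-\tfrac3{16}W_s,\qquad K_s\le\Gamma,\qquad V_s\le\Gamma/s,\tag{7}$$

and $\|x^s-x^*\|_Q^2\le2\mu V_s$ for $x^*\in X^*$. Moreover, part (1) of theorem 3.1 holds.

*Proof*

By (6), $\nabla_x\phi(x^s,u^s)=-\sum_i u_i^sq_i^sc_i/z_i^s$. Hence $\lambda_s^2=\langle q^s,\delta^s\rangle_{u^s}\le\sqrt{P_s}\,\lambda_s$, so $\lambda_s^2\le P_s\le\frac85W_s$.

In a hot iteration, $E_{s+1}=\|\delta^s\|_{u^s}^2\le\lambda_s^2$. In a cold one, (5) gives the same bound. Thus lemma 4.1(2) applies with $\sigma=0$. Since $x^s$ minimizes $L(\cdot,y^s)$,

$$L(x^{s+1},y^{s+1})=L(x^{s+1},y^s)+\mu T_s\ge L(x^s,y^s)+\mu T_s .$$

So $g_{s+1}\le g_s-T_s$, and the first inequality in (7) follows.

Next we use $\ln z\le z-1$, lemma 4.1(1) and $L(x^s,u^*)\ge f^*$:

$$K_s-K_{s-1}=\sum_i\big(u_i^*\ln z_i^s+u_i^s(1-z_i^s)\big)\le\sum_i(u_i^*-y_i^s)(z_i^s-1)+\tfrac12W_s\le-g_s+\tfrac12W_s .$$

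Since $\frac32W_s\le8(V_s-V_{s+1})$, this gives

$$K_s+8V_{s+1}+V_s\le K_{s-1}+8V_s.\tag{8}$$

Summing, we obtain $K_s+\sum_{j=1}^sV_j\le\Gamma$. As $V_s$ is nonincreasing, (7) is proved. Expanding $L(x^*,y^s)$ about $x^s$ gives

$$\mu g_s=\tfrac12\|x^s-x^*\|_Q^2+\sum_iy_i^sr_i(x^*),\tag{9}$$

which implies the bound on $\|x^s-x^*\|_Q$.

The bound on $K_s$ holds for every $u^*\in U^*$. Therefore $u^s$ is bounded, and $u_i^s$ is bounded away from zero for $i\in I$. Lemma 4.1(1) now gives $y^s-u^s\to0$. Any limit point $(\bar x,\bar u)$ of $(x^s,u^s)$ then satisfies $\nabla_xL(\bar x,\bar u)=0$ and $L(\bar x,\bar u)=f^*$, so $\bar u\in U^*$.

Take $u^*=\bar u$. By (8), the sequence $K_s+8V_{s+1}$ is nonincreasing, and it tends to zero along a subsequence. Hence $K_s\to0$ and $u^s\to\bar u$. □

In particular,

$$\lambda_s\to0,\qquad Qx^s\to Qx^*,\qquad z_i^s\to1\ \ (i\in I).\tag{10}$$

## 5. Convergence of the primal sequence

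The estimates above give no control of a constraint whose multiplier tends to zero, although such a constraint can make test (4) fail. We will apply lemma 4.1 to these constraints on their own scale.

For a set $S$ of indices disjoint from $I$, let

$$\mathcal D_S=\{d\mid Qd=0,\ c_i^Td=0\text{ for }i\notin S\}.$$

If $d\in\mathcal D_S$, then $\nabla f(x)^Td=\nabla f(x^*)^Td=\sum_{i\in I}u_i^*a_i^Td=0$ for every $x$. Hence (6) and (3) give

$$\sum_{i\in S}y_i^s\,c_i^Td=0,\qquad\sum_{i\in S}u_i^s\frac{1-\delta_i^s}{z_i^s}\,c_i^Td=0\qquad(d\in\mathcal D_S).\tag{11}$$

### 5.1. REDUCTION TO ONE LEVEL

Let $x^\infty$ be a lexicographic maximizer as in theorem 3.1(2). It exists by compactness.

**DEFINITION 5.1**

An affine set $X=\{x\mid Qx=Qx^\infty,\ z_i(x)=z_i(x^\infty)\text{ for }i\in F\}$, with $F\supseteq I$, is *attracting* if $\operatorname{dist}(x^s,X)\to0$.

By (10), the set with $F=I$ is attracting. Suppose that an attracting set $X$ is not a single point. Enlarge $F$ to include every $i$ for which $z_i$ is constant on $X$, and let $R\ne\varnothing$ be the complement of $F$. Consider the linear program

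$$\kappa=\max_{x\in X}\ \min_{i\in R}z_i(x).$$

The point $x^\infty$ shows that $\kappa\ge1$. By (2), every $x\in X$ with $\min_Rz_i(x)\ge1$ lies in $X^*$. So $\kappa$ is finite, and $x^\infty$ is a maximizer by its lexicographic optimality.

The Goldman–Tucker theorem [4] states that a solvable linear program has a strictly complementary primal-dual solution. Here it yields a point $x^c\in X$, a partition $R=B\cup J$, and weights $w_i>0$ $(i\in B)$ with sum one, such that

$$z_i(x^c)=\kappa\ \ (i\in B),\qquad z_i(x^c)>\kappa\ \ (i\in J),\qquad\sum_{i\in B}w_iz_i\equiv\kappa\ \text{ on }X.\tag{12}$$

In particular, $z_i(x^\infty)=\kappa$ for $i\in B$. We will prove that

$$z_i(x^s)\to\kappa\qquad(i\in B).\tag{13}$$

Then $F\cup B$ defines an attracting set of smaller dimension, and theorem 3.1(2) follows by induction.

For the rest of section 5, we replace $z_i,c_i,u_i^s,y_i^s$ $(i\in R)$ by $z_i/\kappa,\ c_i/\kappa,\ \kappa^su_i^s,\ \kappa^sy_i^s$. This preserves (11) and the first three relations in (6), and it replaces $\kappa$ by 1 in (12) and (13). The quantities $\delta^s$, $\epsilon^s$ and $\lambda_s$ keep their original meaning.

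### 5.2. BASIC LEMMAS FOR SUBSYSTEMS

Let $J\subseteq S\subseteq R$. In the rest of section 5, the quantities $\rho_s,E_s,W_s,P_s,T_s$ are formed with sums over $S$ only. We define

$$M_s=\sum_{i\in S}u_i^s,\qquad h_s=\sum_{i\in J}y_i^s(z_i(x^c)-1),\qquad\theta_s=\operatorname{dist}(x^s-x^c,\mathcal D_S).$$

The quantity $h_s$ plays the role of the dual gap. It does not depend on $S$, and it lies between two positive constant multiples of $\sum_Ju_i^s$. Since $u^{s-1}\le\bar zu^s$, we have

$$M_{s-1}\le CM_s,\qquad h_{s-1}\le Ch_s,\qquad h_s+W_s\le CM_s.\tag{14}$$

**LEMMA 5.1**

If $\theta_s+\theta_{s+1}$ is small enough, then $M_{s+1}\le2M_s$, and with $\sigma_s=C(\theta_s+\theta_{s+1}+\lambda_s^2)M_s$,

$$h_{s+1}+W_{s+1}\le h_s+\tfrac{13}{16}W_s+\sigma_s,\tag{15}$$

$$\tfrac{15}{16}M_s-\sigma_s\le M_{s+1}+h_{s+1}\le M_s+\tfrac12W_{s+1}+\sigma_s.\tag{16}$$

*Proof*

See appendix A. □

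The next lemma uses the fact that the Newton errors decay by the factor $13/16$, whereas they cannot reduce the multipliers faster than by the factor $15/16$.

**LEMMA 5.2**

Every sequence of integers $s_k\to\infty$ has a subsequence along which the following hold.

(1) For each $i\in B$, either $z_i^{s_k}\to1$ or $u_i^{s_k}=O(h_{s_k})$.

(2) If $J\ne\varnothing$, there is a fixed $j\ge1$ such that $h_{s_k+j}\le\frac12h_{s_k}$.

*Proof*

Call $S$ *isolated* along a subsequence if $z_i^{s_k+j}\to1$ for all $i\in R\setminus S$ and all $j\in\mathbb Z$. The set $R$ is isolated. Choose a minimal $S$ with $J\subseteq S\subseteq R$ that is isolated along some subsequence, and pass to that subsequence. If $S=\varnothing$, we are done, so assume $S\neq\varnothing$.

Since $X$ is attracting and $S$ is isolated, $\theta_{s_k+j}\to0$ for every $j$. By (14) and lemma 5.1, we may pass to a further subsequence along which

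$$(M_{s_k+j},\,h_{s_k+j},\,W_{s_k+j})/M_{s_k}\ \to\ (\hat M_j,\hat h_j,\hat W_j)\qquad(j\in\mathbb Z).$$

These limits are finite. They satisfy (14)–(16) with $\sigma=0$.

Suppose that $\hat h_0=0$. By (14), $\hat h_j=0$ for all $j\le0$. For such $j$, (16) gives $\hat M_{j-1}\le\frac{16}{15}\hat M_j$ and (15) gives $\hat W_j\le\frac{13}{16}\hat W_{j-1}$. Therefore

$$\hat W_j\le(\tfrac{13}{16})^t\,\hat W_{j-t}\le C(\tfrac{13}{15})^t\hat M_j\qquad\text{for all }t\ge0,$$

so $\hat W_j=0$ for $j\le0$. Then (15) gives $\hat h_j=\hat W_j=0$ for all $j\in\mathbb Z$.

Along a further subsequence, a fixed $i\in S$ satisfies $u_i^{s_k}\ge M_{s_k}/m$. Since $\hat h_0=0$, this index belongs to $B$. For $t=s_k+j$ with $j$ fixed,

$$(u_i^{t-1}-u_i^t)^2\le u_i^t\rho_t^2=o(M_{s_k}^2).$$

Thus $u_i^{s_k+j}/u_i^{s_k}\to1$, and so $z_i^{s_k+j}\to1$, for every $j$. This makes $S\setminus\{i\}$ isolated, contrary to minimality.

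Hence $\hat h_0>0$. This means that $M_{s_k}=O(h_{s_k})$, which proves (1). Summing (15) gives $\sum_{j\ge0}\hat W_j<\infty$. Summing the right inequality in (16) then gives $\sum_{j\ge0}\hat h_j<\infty$. So $\hat h_j<\frac12\hat h_0$ for some $j\ge1$, which proves (2). □

### 5.3. PROOF OF THEOREM 3.1(2)

It remains to prove (13). If $J=\varnothing$, then $h_s=0$, and (13) follows from lemma 5.2(1). Suppose that $J\ne\varnothing$. We show that $h_s$ decays geometrically while the multipliers in $B$ do not.

There is a $j_0$ such that, for every large $s$, some $j$ with $1\le j\le j_0$ satisfies $h_{s+j}\le\frac12h_s$. Otherwise we could choose $s_k\to\infty$ with $h_{s_k+j}>\frac12h_{s_k}$ for $1\le j\le k$, contradicting lemma 5.2(2). Together with $h_{s-1}\le Ch_s$, this gives

$$h_s\le C\gamma^s\quad\text{for some }\gamma<1.\tag{17}$$

Now take $S=R$, so that $\theta_s\to0$ and $\sigma_s=o(M_s)$. By (15) and (16), the quantity $Z_s=M_{s-1}+3(h_s+W_s)$ satisfies

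$$Z_{s+1}\le Z_s+(\tfrac12-\tfrac9{16})W_s+o(M_{s-1})\le(1+o(1))Z_s .$$

Hence $\ln u_i^s\le o(s)$ for all $i\in R$.

On the other hand, (12) and the concavity of the logarithm give

$$\sum_{i\in B}w_i\ln z_i^s\le\ln\sum_{i\in B}w_iz_i^s=o(1).$$

Summing over $s$, we get $\sum_Bw_i\ln u_i^s\ge-o(s)$. Since every $w_i$ is positive, the two bounds imply $\ln u_i^s=o(s)$ for each $i\in B$.

By (17), $u_i^s/h_s\to\infty$ for $i\in B$. This excludes the second alternative in lemma 5.2(1) along every subsequence, and (13) follows. □

## 6. The hot start and complexity estimation

We return to the unscaled variables and write $z^\infty=z(x^\infty)\ge e$.

*Proof of theorem 3.1(3)*

In hot iterations, $\delta^s=z^{s+1}/z^s-e$. In cold ones, $\epsilon_i^{s+1}\le\lambda_s^2$. Part (2) and (10) therefore give $\epsilon^s\to0$. Since $\lambda_s\to0$, we also have $Qp^s\to0$ and $\delta_i^s\to0$ for $i\in I$.

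Suppose that $\delta^s\not\to0$. Along a subsequence, there is a nonempty set $S$ such that $|\delta_i^s|$ is bounded away from zero for $i\in S$ and tends to zero for $i\notin S$. We may also assume that a fixed $l\in S$ has the largest multiplier in $S$.

The set $S$ is disjoint from $I$, and $\operatorname{dist}(p^s,\mathcal D_S)\to0$. So there are $d^s\in\mathcal D_S$ with $c_i^Td^s=z_i^s(\delta_i^s-\nu_i^s)$ and $\nu^s\to0$.

Since $s^{-1}\ln u_i^s\to-\ln z_i^\infty$, each $i\in S$ satisfies either $z_i^\infty=z_l^\infty$ or $u_i^s/u_l^s\to0$. Put $\tilde q^s=e-(e-\epsilon^s)z^s/z_l^\infty$. With sums taken over $S$, we then have $\|\tilde q^s-\nu^s\|_{u^s}^2=o(u_l^s)$.

In (11), take $d=d^s$ and subtract $1/z_l^\infty$ times the first equation from the second. This gives $\langle\tilde q^s-\delta^s,\delta^s-\nu^s\rangle_{u^s}=0$, and hence

$$\|\delta^s-\nu^s\|_{u^s}^2\le\|\tilde q^s-\nu^s\|_{u^s}^2=o(u_l^s).$$

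Thus $\delta_l^s\to0$, a contradiction. □

*Proof of theorem 3.1(4)*

We use the following theorem of Dikin, Stewart and Todd [16, 18]. If a matrix $G$ has full column rank, then $(G^TDG)^{-1}G^TD$ is bounded over all positive diagonal matrices $D$.

Let $G$ consist of the rows $c_i^T$, followed by the rows of $Q^{1/2}$. Suppose that $x$ and $x^+=x+p$ lie in a ball around $x^\infty$ on which $z\ge\frac12e$, and write $z^+=z(x^+)$. The Hessian at $x^+$ is $G^TDG$, where $D$ has the entries $u_i/(z_i^+)^2$ followed by entries $1/\mu$. By (3),

$$-\nabla_x\phi(x^+,u)=G^TD\begin{pmatrix}z^+\delta^2\\0\end{pmatrix}.$$

Hence $\|p^+\|\le\chi\|p\|^2$, with $\chi$ independent of $u$.

Now $x^s\to x^\infty$, and $p^s\to0$ by part (3). For large $s$, the bounds on successive Newton steps from $x^s$ therefore at least halve, and the iterates stay in the ball. They converge to a point at which the gradient vanishes. □

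For strictly convex problems, the time at which the hot start begins has an explicit bound. It involves neither the smallest positive multiplier nor the smallest positive slack.

**COROLLARY 6.1**

If the eigenvalues of $Q$ are at least $\tau>0$ and $\|a_i\|\le1$ for all $i$, then every iteration $s\ge\max\{1,50\,\Gamma/(\tau\mu)\}$ is hot.

*Proof*

For such $s$ we have $V_s\le\tau\mu/50$. By theorem 4.1, both $\|x^s-x^*\|^2$ and $\|p^s\|^2$ are at most $2\mu V_s/\tau\le\mu^2/25$. Hence $z_i^s\ge\frac45$ and $|\delta_i^s|\le\frac14$. □

**COROLLARY 6.2**

The multipliers converge R-linearly if and only if (1) has a strictly complementary primal-dual solution. In that case, for every $\mu>0$, the residual

$$\max\Big\{\|\nabla_xL(x^s,u^s)\|,\ \max_i(-r_i(x^s)),\ \sum_iu_i^s|r_i(x^s)|\Big\}$$

falls below $\varepsilon$ within $O(\ln\varepsilon^{-1})$ Newton steps in total, as $\varepsilon\to0$. The constant depends on the problem, on $\mu$ and on the start.

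*Proof*

Since $s^{-1}\ln u_i^s\to-\ln z_i^\infty$, R-linear convergence forces $r_i(x^\infty)>0$ for all $i\notin I$. The pair $(x^\infty,u^\infty)$ is then strictly complementary.

Conversely, let a strictly complementary solution exist. Lexicographic optimality gives $r_i(x^\infty)>0$ for $i\notin I$, so $\xi_s=\sum_{i\notin I}y_i^s$ decays geometrically. Put $d=x^s-x^\infty$. The vector $Qd-\sum_{i\notin I}y_i^sa_i$ lies in the span of the $a_i$ with $i\in I$. It can therefore be written as $\sum_Iv_ia_i$ with $\|v\|\le C(\|d\|_Q+\xi_s)$.

For $i\in I$ we have $|a_i^Td|=|r_i(x^s)|\le C\rho_s$. Taking the inner product with $d$ yields $\|d\|_Q^2\le C(\rho_s^2+\xi_s)$. By (9), $V_s\le C(W_s+\xi_s)$, so (7) gives $V_{s+1}\le(1-\beta)V_s+C\xi_s$ for some $\beta>0$. Thus $V_s$ decays geometrically.

For large $s$, both $\|u^s-u^{s-1}\|$ and the residual are $O(\sqrt{V_s})$. Theorem 3.1(3) completes the proof. □

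Corollary 6.2 covers all linear programs of the form (1) and all problems treated in [9]. For the latter, it removes both the factor $\ln\ln\varepsilon^{-1}$ and the restriction on $\mu$ from the asymptotic count of Newton steps.

## 7. Feasibility of the Newton step is not enough

One might hope to replace (4) by the requirement $z(x^s+p^s)>0$. This fails even when the unconstrained minimizer lies in the interior of $\Omega$. Cycles on regular polygons were used for a different method in [5].

**THEOREM 7.1**

There is a problem (1) with $n=2$, $m=16$, $f(x)=\frac12\|x\|^2$ and $0\in\operatorname{int}\Omega$ with the following property. For $\mu=1$ and a suitable admissible start, the iteration

$$x^{s+1}=x^s+p^s,\qquad u^{s+1}=u^s/z(x^{s+1})$$

keeps $z(x^s)>0$ and has period 8.

*Proof*

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=\exp(\pi\mathrm i/4)$. For $0<\alpha<1$ and $\ell\in\mathbb Z_8$, put

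$$\zeta_\ell=c\,(1-\alpha\cos(\ell\pi/4)),$$

where $c>0$ is chosen so that $\prod_\ell\zeta_\ell=1$. The arithmetic-geometric mean inequality gives $c>1$. The recursion $v_0=1$, $v_\ell=v_{\ell-1}/\zeta_\ell$ defines a sequence of period 8.

Consider the family of eight constraints with

$$z_k(x)=c\,(1-\alpha\operatorname{Re}(x\bar\omega^k)),\qquad k\in\mathbb Z_8 .$$

They define a regular octagon with $0$ in its interior. At $x^s=\omega^s$ we have $z_k=\zeta_{s-k}$. So for any $w>0$, the multipliers $u_k^s=wv_{s-k}$ obey the update rule.

For the step from $\omega^s$ to $\omega^{s+1}$, this family contributes $wc\alpha\,G(\alpha)\,\omega^{s+1}$ to the first sum in (3), where

$$G(\alpha)=-\sum_\ell Y_\ell\,\omega^{-\ell-1},\qquad Y_\ell=v_\ell\,\frac{2\zeta_\ell-\zeta_{\ell+1}}{\zeta_\ell^2}.$$

The left side of (3) is $\omega^{s+1}$. It therefore suffices to find two families whose values $G(\alpha)$ have a positive combination equal to 1.

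As $\alpha\to0$, we have $Y_\ell=v_{\ell+1}+O(\alpha^2)$ and $v_\ell-v_{\ell-1}=\alpha\cos(\ell\pi/4)+O(\alpha^2)$. Hence $G(\alpha)=-4\alpha/(1-\omega^{-1})+O(\alpha^2)$, and $\arg G(\alpha)\to5\pi/8$.

As $\alpha\to1$, we have $\zeta_0\to0$ and $\zeta_\ell\to\infty$ for $\ell\ne0$. Hence $Y_0\to-\infty$ and the other $Y_\ell$ tend to zero, so $\arg G(\alpha)\to-\pi/4$.

The two limiting directions lie on opposite sides of the positive real axis, and the angle between them across that axis is $7\pi/8<\pi$. So one value of $\alpha$ near 0 and one near 1 have the required property. □

The normalization $\|a_i\|=1$ of [9] can be met in $\mathbb R^3$. Choose $\mu$ with $\mu c\alpha<1$ for both families, and take $f=\frac\mu2\|x\|^2$. Replace each constraint by the pair

$$\mu(z_k-1)\pm\sqrt{1-(\mu c\alpha)^2}\;x_3\ge0,$$

each with half the multiplier. By symmetry, the same cycle occurs in the plane $x_3=0$.

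## 8. Concluding remarks

Passing test (4) once does not guarantee that all later iterations are hot. It guarantees that updating the multipliers immediately is safe, and theorem 3.1 shows that the test is eventually passed every time. The analysis uses step 2 only through its last full step and condition (5), so any other convergent inner procedure may be substituted.

Two questions remain. The constant $1/4$ is not optimized, and theorem 7.1 shows only that the best constant is finite. The proof in section 5 uses compactness, so it gives no bound on the number of cold iterations when $Q$ is singular.

## Appendix A

### A.1. PROOF OF LEMMA 4.1

We omit the index $s$ and write $+$ for $s+1$. For $z>0$ and $0\le\epsilon\le\frac1{16}$, the following scalar inequalities hold:

$$|1-(1-\epsilon)z|\le|z-1|+\epsilon\sqrt z,\qquad\epsilon\le\epsilon\sqrt z+\tfrac1{16}|z-1|.$$

For the first, write the expression inside the absolute value as $(1-z)+\epsilon z$ if $z\le1$, and as $\epsilon-(1-\epsilon)(z-1)$ if $z>1$. The second follows from $|1-\sqrt z|\le|1-z|$.

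Since $u^sz^s=u^{s-1}$, we have $\|\epsilon\sqrt z\|_u^2\le E/16$. Therefore

$$\sqrt P\le\rho+\tfrac14\sqrt E,\qquad\|\epsilon\|_u\le\tfrac14\big(\sqrt E+\tfrac14\rho\big).$$

Using $(a+b/4)^2\le\frac54(a^2+b^2/4)$, we obtain

$$P\le\tfrac54\rho^2+\tfrac5{16}E,\qquad\|\epsilon\|_u^2\le\tfrac5{64}\big(E+\tfrac14\rho^2\big).\tag{18}$$

Also,

$$\sum_iu_i\epsilon_i|z_i-1|\le\rho\|\epsilon\|_u\le\tfrac18E+\tfrac3{16}\rho^2 .$$

These inequalities give part (1).

For part (2), write $\zeta=z_i^+$ and $b=(\zeta-1)^2/\zeta$, so that $\rho_+^2$ is the sum of the terms $u_ib$. The $i$th term of $T$ is

$$u_i\big[\,b-\epsilon_i(\zeta-1)+\epsilon_i^+(\zeta-1)/\zeta\,\big].$$

If $\zeta\ge1$, the last term in the bracket is nonnegative, and $\zeta-1=b+(\zeta-1)/\zeta\le b+\sqrt b$. If $\zeta<1$, the middle term is nonnegative, and $(1-\zeta)/\zeta=b+(1-\zeta)\le b+\sqrt b$. In both cases the bracket is at least $\frac{15}{16}b-\max\{\epsilon_i,\epsilon_i^+\}\sqrt b$. By the Cauchy–Schwarz inequality,

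$$T\ge\tfrac{15}{16}\rho_+^2-\rho_+\big(\|\epsilon\|_u^2+\tfrac1{16}E_+\big)^{1/2}.$$

By (18) and $E_+\le P+\sigma$, the expression in parentheses is at most $\frac{25}{256}(\rho^2+E+\frac{16}{25}\sigma)$. Hence

$$T\ge\tfrac{25}{32}\rho_+^2-\tfrac5{32}(\rho^2+E)-\tfrac1{10}\sigma .$$

We combine this with $\frac5{16}E_+\le\frac{25}{64}\rho^2+\frac{25}{256}E+\frac5{16}\sigma$ to get

$$W_+\le T+\tfrac{35}{64}\rho^2+\tfrac{65}{256}E+\sigma\le T+\tfrac{13}{16}W+\sigma.\qquad\square$$

### A.2. PROOF OF LEMMA 5.1

All sums are over $S$. Write $x^t=x^c+d^t+\pi^t$, with $d^t\in\mathcal D_S$ and $\|\pi^t\|=\theta_t$. The first equation in (11), together with (12), gives

$$\sum_iy_i^s(z_i^t-1)=h_s+O(\theta_tM_s)\qquad\text{for all }s,t\ge1.\tag{19}$$

Taking both indices equal to $s+1$, we obtain

$$\sum_i(1-\epsilon_i^{s+1})u_i^s=\sum_iy_i^{s+1}+h_{s+1}+O(\theta_{s+1}M_{s+1}).$$

The left side lies between $\frac{15}{16}M_s$ and $M_s$, and the sum on the right lies between $\frac{15}{16}M_{s+1}$ and $M_{s+1}$. For small $\theta_{s+1}$, this gives $M_{s+1}\le2M_s$ and the left inequality in (16).

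The right inequality in (16) follows from (19), lemma 4.1(1) and the identity

$$M_s-M_{s+1}=\sum_iy_i^{s+1}(z_i^{s+1}-1)+\sum_iu_i^{s+1}\epsilon_i^{s+1}(z_i^{s+1}-1).$$

By (19), we also have $T_s=h_s-h_{s+1}+O(\theta_{s+1}M_s)$. So (15) follows from lemma 4.1(2), once we show that

$$E_{s+1}\le P_s+C(\theta_s+\theta_{s+1}+\lambda_s^2)M_s.\tag{20}$$

In a cold iteration, (5) gives $E_{s+1}\le\lambda_s^2M_s$, and (20) holds.

In a hot iteration, we subtract the first equation in (11) from the second and take $d=d^{s+1}-d^s$. Since $c_i^Td=z_i^s\delta_i^s-c_i^T(\pi^{s+1}-\pi^s)$, we obtain

$$\langle q^s-\delta^s,\delta^s\rangle_{u^s}=\sum_i\frac{u_i^s}{z_i^s}(q_i^s-\delta_i^s)\,c_i^T(\pi^{s+1}-\pi^s).$$

Here $q^s-\delta^s$ is bounded, and $u_i^s/z_i^s=u_i^{s+1}(1+\delta_i^s)\le\frac54u_i^{s+1}$. So the right side is $O((\theta_s+\theta_{s+1})M_s)$. Finally, $E_{s+1}=\|\delta^s\|_{u^s}^2$ and $\langle q^s,\delta^s\rangle_{u^s}\le\frac12(P_s+E_{s+1})$, which proves (20). □
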